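# Narrow Bounds on Causal Responsibility Force the Shapley Apportionment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Responsibility for an adverse outcome can be apportioned by fixing shares for each latent causal type and averaging over the types. In general the data only bound this average. We ask how much freedom is left in the choice of shares once the bounds must be narrow. Assume no confounding and monotonicity, and take any rule that treats the risk factors symmetrically and gives nothing to inactive ones. We prove that a sharp interval of width $w$ lies within $C\kappa\sqrt w$ of the Shapley share of the excess risk. Here $\kappa$ measures interaction in the observed risks, and $C$ does not depend on the rule or on the number $n$ of factors. A companion theorem holds type by type, with no restriction on interaction. The square root is optimal in both. Without symmetry, a rule can have bounds of width $n^{-1+o(1)}$ on every data set and still be almost maximally far from every point-identified rule.

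**Keywords:** Attribution analysis; Causal responsibility; Causes of effects; Partial identification; Shapley value.

## 1 Introduction

Dividing responsibility for a harm among several causes takes a rule and evidence. The rule says how to divide it when the causal mechanism is known. The evidence usually consists of incidence rates, which leave the mechanism unknown. A rule is therefore useful only if the rates determine its verdict, at least approximately.

Luo, Deng, Zhao and Geng (2026) formalize this problem for two binary risk factors. For a worker with lung cancer who smoked and was exposed to asbestos, equal division among the causally active factors gives smoking a point-identified share of $51.77\%$. Some of their other rules are not identified, but give bounds only about one percentage point wide, which is enough to name a primary cause. They leave three or more factors open, as well as the choice of rule.

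A third factor changes the picture. Suppose that smoking, asbestos and radon add $0.83\%$, $0.55\%$ and $0.25\%$ to a baseline risk of $0.12\%$, without interaction. Equal division now places the share of smoking anywhere in $[37.90\%,52.19\%]$ (Section 5). The Shapley rule, which averages each factor's contribution over all orders of exposure, gives exactly $47.43\%$. The number of causal types grows doubly exponentially with the number of factors. One might therefore expect many rules to differ substantially from Shapley's and still give narrow bounds.

The Shapley (1953) value has long been used to partition attributable risk (Cox, 1985; Eide and Gefeller, 1995; Land and Gefeller, 1997) and damages (Ferey and Dehez, 2016). The closest results to ours are axiomatic. Dubey (1975) characterizes it on monotone Boolean functions by symmetry, efficiency, a null-player axiom and an exact additivity condition called transfer. Weber (1988) obtains random-order values when symmetry is dropped, and Abe (2026) shows that under self-duality transfer is needed only on a subclass of games. Point identification implies transfer, so these theorems describe bounds of width zero. They give no control, uniform in the number of factors, at positive width. Work on causes of effects with several exposures identifies or bounds a given estimand (Lu et al., 2023; Luo, Li, Wang, Wei and Geng, 2026; Zhou and Sun, 2026). We ask which estimands can have narrow bounds at all.

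Our main result is that, among symmetric rules, narrow bounds can only surround the Shapley share. It needs the bounds to be narrow for just one factor and one table of risks (Theorem 1). We also determine, up to absolute constants, how far a symmetric rule of given worst-case width can be from the Shapley rule (Theorems 2 and 3). Finally, we show that the uniformity in the number of factors depends on symmetry (Theorem 4). All proofs are in the Supplementary Material.

## 2 Notation and Definitions

### 2.1 Setup and Causal Types

Let $N=\{1,\dots,n\}$, $n\ge2$, index binary risk factors $X=(X_1,\dots,X_n)$ that do not affect one another. Let $Y_x$ be the binary potential outcome under $x\in\{0,1\}^N$, with $Y=Y_X$. The *risk table* is $\xi(x)=\mathrm{pr}(Y=1\mid X=x)$. We assume that every exposure pattern has positive probability and that $\xi(\mathbf 1)>0$. The evidence is $\mathcal E=(X=\mathbf 1,Y=1)$. If some factors were absent in the case at hand, we hold them at zero and let $N$ index the others.

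**Assumption 1 (No Confounding).** $X$ is independent of $(Y_x)_x$.

**Assumption 2 (Monotonicity).** $Y_x\le Y_{x'}$ almost surely whenever $x\le x'$.

The *causal type* $T$ is the increasing Boolean function $x\mapsto Y_x$. The evidence excludes the immune type $t\equiv0$, and the doomed type $t\equiv1$ is attributed to background causes. Let $\mathcal T$ be the set of remaining types. For a function $u$ on the cube, $\Delta_ju$ is its value at $x_j=1$ minus its value at $x_j=0$. Factor $j$ is *active* in $t$ if $\Delta_jt\not\equiv0$.

### 2.2 Apportionment Rules

A *rule* $R$ assigns to each $t\in\mathcal T$ nonnegative shares $R_1(t),\dots,R_n(t)$ that sum to one and vanish on inactive factors. It is *symmetric* if relabelling the factors in a type relabels their shares in the same way. The distance between two rules is
$$\operatorname{dist}(R,R')=\max_{j,t}|R_j(t)-R'_j(t)|.$$

A *random-order rule* introduces the factors in a random order whose law does not depend on $t$. It gives each factor the probability that its arrival switches $t$ from $0$ to $1$. The uniform order gives the *Shapley rule*
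$$\varphi_j(t)=\sum_{x\in\{0,1\}^{N\setminus\{j\}}}\frac{|x|!\,(n-1-|x|)!}{n!}\,\Delta_jt(x),$$
where $|x|$ counts the ones in $x$. The same formula defines $\varphi_j(u)$ for any real function $u$.

### 2.3 Average Causal Responsibility and Its Sharp Bounds

Following Luo, Deng, Zhao and Geng (2026), the *average causal responsibility* of factor $j$ is
$$R_j(\mathcal E)=\sum_{t\in\mathcal T}R_j(t)\,\mathrm{pr}(T=t\mid\mathcal E).$$
Put $\rho=\{\xi-\xi(\mathbf 0)\}/\xi(\mathbf 1)$. Under Assumptions 1 and 2, its sharp identified set is the interval
$$I_j(\xi)=\Big\{\sum_{t\in\mathcal T}\mu(t)R_j(t):\ \mu\ge0,\ \sum_{t\in\mathcal T}\mu(t)\,t=\rho\Big\}.$$
Indeed, the posterior type probabilities satisfy the constraint. Conversely, any such $\mu$ is produced by giving probability $\xi(\mathbf 1)\mu(t)$ to $t$, $\xi(\mathbf 0)$ to the doomed type and the rest to the immune type.

Let $w_j(\xi)$ be the length of $I_j(\xi)$, and let $W(R)$ be its supremum over factors and increasing risk tables. The rule is *point-identified* if $W(R)=0$. Random-order rules are linear in $t$ and hence point-identified. For the Shapley rule, the identified value is the *Shapley share*
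$$\Phi_j(\xi)=\varphi_j(\xi)/\xi(\mathbf 1).$$
When $n=2$, the Shapley rule is the only symmetric rule, and $\Phi_j$ is the formula in Theorem 1 of Luo, Deng, Zhao and Geng (2026).

## 3 Approximate Identification under Symmetric Rules

### 3.1 Bounds at the Observed Risk Table

For a strictly increasing risk table, define the *interaction ratio*
$$\kappa(\xi)=\max_j\frac{\max_x\Delta_j\xi(x)}{\min_x\Delta_j\xi(x)}.$$
It equals one for additive risks. It compares each factor only with itself, so different factors may have effects of very different sizes.

**Theorem 1 (Narrow Bounds Force the Shapley Share).** *There is an absolute constant $C$ such that, under Assumptions 1 and 2, for every $n$, every symmetric rule, every strictly increasing risk table $\xi$ and every factor $j$,*
$$\max_{r\in I_j(\xi)}|r-\Phi_j(\xi)|\le C\,\kappa(\xi)\sqrt{w_j(\xi)}.$$

Thus a party who wants to move a share by $\delta$ from its Shapley value must accept bounds of width at least $(\delta/C\kappa)^2$ for that share, on those data. This holds even if the rule is designed after seeing the data, and however many factors are brought into the case.

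Some dependence on $\kappa$ is necessary. As $\rho$ approaches the single type $x_1\wedge(x_2\vee x_3)$, the bounds for factor 1 under equal division shrink to $1/3$, while its Shapley share tends to $2/3$.

### 3.2 Type-Specific Responsibilities

If a rule has narrow bounds on all risk tables, the conclusion holds for each causal type and $\kappa$ disappears.

**Theorem 2 (Stability of the Shapley Rule).** *There is an absolute constant $C$ such that every symmetric rule on $n$ factors satisfies*
$$\operatorname{dist}(R,\varphi)\le C\min\big\{\sqrt{W(R)},\ \sqrt n\,W(R)\big\}.$$

The case $W(R)=0$ follows from Dubey's theorem. Since $t+t'=(t\vee t')+(t\wedge t')$, a point-identified rule satisfies his transfer axiom $R(t)+R(t')=R(t\vee t')+R(t\wedge t')$.

### 3.3 Sharpness

**Theorem 3 (Optimality of the Rates).** *There is an absolute constant $C$ with the following properties.*

*(i) If $C/n\le w\le1/C$, there are a symmetric rule with $W(R)\le w$ and a risk table with $\kappa(\xi)\le3$ such that every point of $I_1(\xi)$ exceeds $\Phi_1(\xi)$ by at least $\sqrt w/C$.*

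*(ii) For all $n\ge3$ and $0<w\le1$, some symmetric rule has $W(R)\le w$ and $\operatorname{dist}(R,\varphi)\ge\min\{\sqrt w,\sqrt n\,w\}/C$.*

By part (i), the bounds can miss the Shapley share by many times their own width, and the exponent in Theorem 1 cannot be improved. By part (ii), Theorem 2 has the right order in $n$ and $W$ simultaneously.

## 4 Extension to Asymmetric Rules

A court may hold some exposures more blameworthy than others. Without symmetry there are many point-identified rules, and the natural question is whether a rule with narrow bounds must be close to one of them.

**Theorem 4 (Failure of Stability without Symmetry).**

*(i) Every rule $R$ is within distance $6(n+1)W(R)$ of a random-order rule.*

*(ii) For every $\delta\in(0,1)$ and infinitely many $n$, there is a rule with $W(R)\le n^{-1+\delta}$ whose distance from every point-identified rule is at least $1-\delta$.*

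At $W(R)=0$, part (i) gives the random-order representation of Weber (1988). A symmetric rule approaches a point-identified rule as soon as its width tends to zero. For general rules, this is guaranteed only when the width is about $1/n$ or smaller.

## 5 Lung Cancer with Three Exposures: A Numerical Example

Consider the synthetic table $\xi(x)=(0.12+0.83x_1+0.55x_2+0.25x_3)\%$ of Section 1. With three factors, symmetry fixes the shares of all types except
$$A_j=x_j\wedge(x_k\vee x_l),\qquad O_j=x_j\vee(x_k\wedge x_l),\qquad\{j,k,l\}=\{1,2,3\}.$$
Suppose that a symmetric rule gives factor $j$ the share $r$ in both. With $m_j=\mathrm{pr}(T\in\{A_j,O_j\})$,
$$R_1(\mathcal E)=\Phi_1(\xi)+\Big(r-\frac23\Big)\frac{m_1-(m_2+m_3)/2}{\xi(\mathbf 1)}.$$

Each of the six types has $\Delta_3t=1$ at $(x_1,x_2)=(1,0)$ or $(0,1)$, so $m_1+m_2+m_3\le0.50\%$. The numerator therefore lies in $[-0.25\%,0.50\%]$. Both ends are attained. For $j=1$ or $2$, put mass $0.25\%$ on each type on the left of
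$$A_j+O_j+(x_1\wedge x_2\wedge x_3)+(x_1\vee x_2\vee x_3)=x_1+x_2+x_3+x_j,$$
and complete the table with single-factor and constant types.

*Table 1. Sharp bounds on the responsibility of smoking.*

| Rule | $r$ | $I_1(\xi)$ |
|---|---|---|
| Equal division among active factors | $1/3$ | $[37.90\%,\ 52.19\%]$ |
| Equal division within a random minimal sufficient set | $1/2$ | $[42.67\%,\ 49.81\%]$ |
| Shapley | $2/3$ | $47.43\%$ |
| Everything to the distinguished factor | $1$ | $[42.67\%,\ 56.95\%]$ |

Although the risks are additive, the first and last rules cannot decide whether smoking bears more than half of the responsibility.

## 6 Discussion

The Shapley apportionment is usually justified by an additivity axiom, which a party to a dispute may reject. Our results replace that axiom with the requirement that incidence rates approximately determine the verdict. Under symmetry, accepting partial identification of width $w$ allows a departure of order $\sqrt w$ and no more, whatever the number of causes.

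The constants from our proofs are large. For a few factors, direct calculation as in Section 5 is more informative. We do not claim that the dependence on $\kappa$ is optimal. The results do not cover protective exposures. Nor do they cover rules that charge inactive factors or reserve a background share for nonconstant types, such as the two examples in Section 4 of Luo, Deng, Zhao and Geng (2026).

## Supplementary Material

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. We treat factor 1 and put $V=N\setminus\{1\}$. Binary vectors are identified with sets, and $p(f)$ is the integral of $f$ under $p$. Let $s$ be the law on $\{0,1\}^V$ of the set preceding factor 1 in a uniform order, so that $\varphi_1(u)=s(\Delta_1u)$. Under $s$ the coordinates are exchangeable, and the sum of any $k$ of them is uniform on $\{0,\dots,k\}$.

### S1 Two Lemmas

A *profile* is an increasing real function $u$ on $\{0,1\}^N$ with $u(\mathbf 0)=0$. For nonnegative weights $\mu$ on $\mathcal T$, put $u_\mu=\sum\mu(t)t$ and $R_1(\mu)=\sum\mu(t)R_1(t)$. We call $\mu$ a *decomposition* of $u_\mu$. Its total mass is $u_\mu(\mathbf 1)$. Every profile has a decomposition, namely $u=\int_0^{u(\mathbf 1)}1\{u>r\}\,dr$.

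We use two settings.

- **Local.** Numbers $0<a_j\le\min_x\Delta_j\rho(x)$ are given, $\|u\|=\max_j\|\Delta_ju\|_\infty/a_j$, and $w=w_1(\xi)$.
- **Global.** $\|u\|=u(\mathbf 1)$, $w=W(R)$, and we put $a_1=1$.

In both settings,
$$u_\mu=u_{\mu'}=u\quad\Longrightarrow\quad|R_1(\mu)-R_1(\mu')|\le w\|u\|.\tag{1}$$
Locally, $\|u\|\rho-u$ is a profile, and adding one decomposition of it to $\mu$ and $\mu'$ gives two decompositions of $\|u\|\rho$. Globally, $u/u(\mathbf 1)$ is a risk table unless $u=0$.

The first lemma is an approximate form of Weber's (1988) representation by probabilistic values.

**Lemma 1.** *For any rule, in either setting, there is a probability measure $p$ on $\{0,1\}^V$ such that*
$$|R_1(\mu)-p(\Delta_1u_\mu)|\le6w\|u_\mu\|\quad\text{for all }\mu.\tag{2}$$
*If the rule is symmetric, $p$ can be chosen invariant under the permutations of $V$ that preserve $(a_j)$ in the local setting, and under all permutations of $V$ in the global setting.*

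*Proof.* The set $\mathcal M=\{\mu\ge0:\|u_\mu\|\le1\}$ is a polytope containing $0$. We first show that, for $\mu,\mu'\in\mathcal M$,
$$\Delta_1u_\mu\le\Delta_1u_{\mu'}\quad\Longrightarrow\quad R_1(\mu)\le R_1(\mu')+3w.\tag{3}$$
Write $u=u_\mu$ and $u'=u_{\mu'}$, and set
$$g(x)=u(0,x_V)+u(1,x_V)-u(1,\mathbf 0),\qquad h=u'+g-u.$$
Then $g$ is a profile with $\|g\|\le2$. It does not depend on $x_1$, so all its decompositions have $R_1=0$. Also $h$ is a profile, because $\Delta_1h=\Delta_1u'-\Delta_1u\ge0$ and $\Delta_jg\ge\Delta_ju$ for $j\in V$. Apply (1) to $u+h=u'+g$, which has norm at most 3. Since shares are nonnegative, (3) follows.

Let $\mu_k$ be the vertices of $\mathcal M$, with $f_k=\Delta_1u_{\mu_k}$ and $r_k=R_1(\mu_k)$. Suppose that no nonnegative measure $p$ satisfies $|p(f_k)-r_k|\le3w$ for all $k$. By Farkas' lemma there are $c_k,c_k'\ge0$ with $\sum(c_k+c_k')=1$ such that
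$$\sum c_kf_k\le\sum c_k'f_k,\qquad\sum c_kr_k>\sum c_k'r_k+3w.$$
This contradicts (3). Hence some $p\ge0$ has error at most $3w$ throughout $\mathcal M$.

Taking mass $a_1$ on the type $t(x)=x_1$ gives $a_1|p(1)-1|\le3w$. Since $0\le\Delta_1u_\mu\le a_1$ on $\mathcal M$, normalizing $p$ costs at most another $3w$. If $p=0$, any probability measure will do. Homogeneity gives (2). For a symmetric rule, (2) is preserved by the stated permutations, so we may average $p$ over them. ∎

In the local setting, let $g$ be a random function on $\{0,1\}^V$ with finitely many realizations. For $\lambda\ge1$, call $g$ *$\lambda$-regular* if $0\le g\le a_1$ and $E\|\Delta_jg\|_\infty\le\lambda a_j$ for all $j\in V$. Write $g^\sigma$ for $g$ with its arguments permuted by $\sigma$.

**Lemma 2.** *Let the rule be symmetric, and let $p$ be given by Lemma 1 in the local setting.*

*(a) Let $\sigma$ be a random permutation of $V$, possibly dependent on $g$. If $g$ and $g^\sigma$ are both $\lambda$-regular, then $|Ep(g)-Ep(g^\sigma)|\le24\lambda w$.*

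*(b) Let $A$ be a random $k$-subset of $V$ with $\mathrm{pr}(j\in A)\le\lambda a_j$ for all $j\in V$, where $\lambda\ge1/a_1$. If $x\sim p$ is independent of $A$, then the law of $|x_A|$ is within total variation distance $6\lambda w$ of the uniform law on $\{0,\dots,k\}$.*

*Proof.* (a) For each realization, $x_1g+\sum_{j\in V}\|\Delta_jg\|_\infty x_j$ is a profile with $\Delta_1=g$. Choose a decomposition of it. Relabelling by $\sigma$ gives a decomposition of the corresponding profile for $g^\sigma$, with the same value of $R_1$ by symmetry. After taking expectations, both profiles have norm at most $2\lambda$. Apply (2) to each.

(b) For $0\le l\le k$, the type $t_{A,l}=1\{x_1+|x_A|>l\}$ has $R_1=1/(k+1)$ and $\Delta_1t_{A,l}=1\{|x_A|=l\}$. Moreover, $\sum_l\Delta_jt_{A,l}=1\{j\in A\cup\{1\}\}$. For any $K\subseteq\{0,\dots,k\}$, the profile $E\sum_{l\in K}t_{A,l}$ therefore has norm at most $\lambda$. Apply (2). ∎

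Both conclusions hold with zero error for $s$ in place of $p$.

### S2 Proof of Theorem 1

Let the *weight* $a_j$ be the largest integer power of two not exceeding $\min_x\Delta_j\rho(x)$. Then $\sum_ja_j\le1$ and $\|\rho\|\le2\kappa$. The function $f=\Delta_1\rho/(2\kappa)$ satisfies
$$0\le f\le a_1,\qquad|\Delta_jf|\le a_j\quad(j\in V).\tag{4}$$
By Lemma 1, every point of $I_1(\xi)$ is within $12\kappa w+2\kappa|p(f)-s(f)|$ of $\Phi_1(\xi)$. Since $w\le1$, it suffices to prove that
$$|p(f)-s(f)|\lesssim\varepsilon\tag{5}$$
whenever $f$ satisfies (4), $0<\varepsilon\le1$ and $w\le\varepsilon^2$. We may assume $a_1>\varepsilon$, since otherwise (4) gives (5).

Lemma 2(a) does not let us freely exchange factors of very different weights. We will therefore replace the light factors by a small random sample, which can be exchanged with the heavy ones.

**Step 1: choosing the sample.** The function $Q(\theta)=\theta\sum_{j\in V}\min(\theta,a_j)$ increases from $0$ to $\infty$ and satisfies $Q(2\theta)\le4Q(\theta)$. Choose a power of two $\theta$ with $\varepsilon^2\le Q(\theta)\le4\varepsilon^2$. Let $B=\{j\in V:a_j\ge\theta\}$, and call the other factors of $V$ light.

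Form ordered pairs of light factors of equal weight, leaving at most one factor of each weight unpaired. The unpaired factors have total weight less than $\theta$. List the pairs by decreasing weight. Because all weights are powers of two, the list splits into $q\ge0$ consecutive groups of total weight exactly $2\theta$, followed by a remainder of weight less than $2\theta$.

Discard the unpaired factors and the remainder. Their total weight $\delta$ satisfies $\delta<3\theta$ and $\theta\delta\le Q(\theta)$, so $\delta^2\le12\varepsilon^2$. Setting their coordinates to zero changes $f$ by at most $\delta$. We may thus assume that $f$ depends only on $B\cup L$, where $L$ is the union of the groups.

Let $\alpha=2q\theta\le1$ be the weight of $L$, and put $m=|B|+q$. If $m=0$, then $f$ is constant and we are done. Otherwise, $Q(\theta)=\theta^2(|B|+2q)+\theta\delta$ gives
$$\varepsilon^2/5\le m\theta^2\le4\varepsilon^2,\qquad\alpha\theta\le4\varepsilon^2.\tag{6}$$

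Independently in each group $b$, select one factor $J_b$ from the second members of its pairs, choosing $j$ with probability $a_j/\theta$. The set $A=B\cup\{J_1,\dots,J_q\}$ satisfies
$$|A|=m,\qquad\mathrm{pr}(j\in A)\le a_j/\theta.\tag{7}$$

Partition $L$ into classes $c$ of equal weight, with sizes $n_c$ and total weights $\alpha_c$. The individual weights $\alpha_c/n_c$ are distinct powers of two below $\theta$. By Cauchy–Schwarz and (6),
$$\sum_c\alpha_cn_c^{-1/2}\le\Big(\alpha\sum_c\alpha_c/n_c\Big)^{1/2}\le2\varepsilon.\tag{8}$$
Both $p$ and $s$ are invariant under permutations within classes. By averaging, which preserves (4), we may assume that $f$ is invariant too.

In Steps 2 and 3, $x$ has law $\nu\in\{p,s\}$ and is independent of the sample. If $q=0$, omit Step 2 and take $f_A=f$ in Step 3.

**Step 2: the classes have nearly equal exposure frequencies.** Let $z_c$, $z_c'$ and $z_c''$ be the means of $x$ over class $c$, over its first members and over its second members. Let $y$, $y'$ and $y''$ be their averages over classes with weights $\alpha_c/\alpha$. Put
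$$\hat y=\frac1q\sum_bx_{J_b},\qquad d=\sum_c\alpha_c|z_c-y|.$$
We claim that
$$E\min(a_1,d)\lesssim\varepsilon.\tag{9}$$

Exchangeability within classes gives $E|z_c'-z_c|=E|z_c''-z_c|\le n_c^{-1/2}$. Given $x$, the variable $\hat y$ has mean $y''$ and variance at most $1/(4q)$. Hence (6) and (8) give
$$E\Big[\sum_c\alpha_c\big(|z_c'-z_c|+|z_c''-z_c|\big)+\alpha\big(|y'-y|+|y''-y|+|\hat y-y''|\big)\Big]\lesssim\varepsilon.\tag{10}$$

Let $\chi_c$ be $(z_c'-y')/\varepsilon$ truncated to $[-1,1]$. Let $c(b)$ be the class of $J_b$, and define
$$Z=2\theta\sum_{b=1}^q\chi_{c(b)}\,(x_{J_b}-\hat y).$$
Replacing $\hat y$ by $y''$ changes $Z$ by at most $\alpha|\hat y-y''|$. Given $x$, the resulting sum has independent terms bounded by $2\theta$. Its variance is at most $4q\theta^2\lesssim\varepsilon^2$, and its mean is $\sum_c\alpha_c\chi_c(z_c''-y'')$. Also, $\chi_c(z_c'-y')$ is within $\varepsilon$ of $|z_c'-y'|$. With (10), these facts give
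$$E|Z-d|\lesssim\varepsilon.\tag{11}$$

Let $\sigma$ permute $J_1,\dots,J_q$ uniformly and fix all other factors. It changes neither $\hat y$ nor the $\chi_c$, which depend only on first members. Given $x$ and the sample, $Z^\sigma$ has mean zero. It vanishes if $q=1$, and otherwise its variance is
$$\frac{4\theta^2}{q-1}\sum_b(\chi_{c(b)}-\bar\chi)^2\sum_b(x_{J_b}-\hat y)^2\le2q\theta^2,$$
where $\bar\chi$ is the mean of the $\chi_{c(b)}$. Thus $E|Z^\sigma|\lesssim\varepsilon$.

We next check that $g=\min(a_1,|Z|)$ and $g^\sigma$ are $(4/\varepsilon)$-regular. A second member $j$ affects $Z$ or $Z^\sigma$ only if it is sampled, and then by at most $4\theta$. Its expected effect is therefore at most $4a_j$. A first member $j$ of class $c$ changes $z_c'$ by $2/n_c$ and $y'$ by $2a_j/\alpha$. The expected number of sampled factors in class $c$ is $\alpha_c/(2\theta)$. Hence
$$E\|\Delta_jZ^\sigma\|_\infty=E\|\Delta_jZ\|_\infty\le\frac{2\theta}{\varepsilon}\Big(\frac{\alpha_c}{2\theta}\cdot\frac2{n_c}+q\cdot\frac{2a_j}{\alpha}\Big)=\frac{4a_j}{\varepsilon}.$$
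Lemma 2(a) now gives $E\min(a_1,|Z|)\le E|Z^\sigma|+96\varepsilon\lesssim\varepsilon$. Together with (11), this proves (9).

**Step 3: reduction to one count.** Let $F(x_B,r)$ be the mean of $f$ when the coordinates in $L$ are independent Bernoulli($r$) variables. It is $\alpha$-Lipschitz in $r$. By (4) and invariance within classes, changing the class means from $z_c$ to $\tilde z_c$ changes $f$ by at most $\sum_c\alpha_c|z_c-\tilde z_c|$. Consequently,
$$|f(x)-F(x_B,y)|\le\min(a_1,d)+\sum_c\alpha_cn_c^{-1/2}.$$
Define $f_A(x)=F(x_B,\hat y)$. By (8)–(10), $E|f-f_A|\lesssim\varepsilon$.

The function $f_A$ depends only on $x_A$. Its coordinate differences are at most $a_j$ on $B$ and at most $\alpha/q=2\theta$ on the sample, so it is 2-regular. These bounds sum to at most one. If $\tau$ is a uniform permutation of $A$, then (6) and (7) give
$$E\|\Delta_jf_A^\tau\|_\infty\le\frac{\mathrm{pr}(j\in A)}m\le\frac{a_j}{m\theta}\le\frac{3a_j}\varepsilon.$$
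So $f_A$ and $f_A^\tau$ are both $(3/\varepsilon)$-regular. The average of $f_A^\tau$ over $\tau$ has the form $H(|x_A|/m)$. Here $H$ depends neither on the sample nor on $\nu$, and it extends to a 1-Lipschitz function on $[0,1]$. Lemma 2(a) yields
$$|\nu(f)-EH(|x_A|/m)|\lesssim\varepsilon\qquad(\nu=p,s).\tag{12}$$

**Step 4: comparing the counts.** List $A$ in uniformly random order, and let $M_k$ be the mean of $x$ over the first $k$ entries. Factor $j$ is among them with probability at most $ka_j/(m\theta)$. By Lemma 2(b) and (6), the laws of $M_k$ under $p$ and $s$ have total variation distance
$$e_k\le6\varepsilon^2\Big(\frac1{a_1}+\frac k{m\theta}\Big)\lesssim\varepsilon\Big(1+\frac k{\sqrt m}\Big).$$

For $k\ge2$, put $k'=\lfloor k/2\rfloor$. Given $M_k$, the count $k'M_{k'}$ has the same hypergeometric law under $p$ and $s$. Therefore
$$H(M_k)-E\{H(M_{k'})\mid M_k\}$$
is the same function of $M_k$ in both cases. It is bounded by $1/(2\sqrt{k'})\le k^{-1/2}$. Also $|H(M_1)-H(0)|\le1$. Telescoping along $k=m,\lfloor m/2\rfloor,\dots,1$ gives
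$$|E_pH(M_m)-E_sH(M_m)|\le2\sum_k\frac{e_k}{\sqrt k}\lesssim\varepsilon\sum_k\Big(\frac1{\sqrt k}+\sqrt{\frac km}\Big)\lesssim\varepsilon,$$
since both sums are dominated by geometric series. With (12), this proves (5). ∎

### S3 Proof of Theorem 2

Take the exchangeable measure $p$ of Lemma 1 in the global setting. For $1\le m\le n$, let $K_m$ be the sum of $m-1$ coordinates under $p$, and put
$$H_m(l)=\mathrm{pr}(K_m<l)-l/m\quad(0\le l\le m),\qquad D=\|H_n\|_\infty.$$
Applying (2) to the type $1\{x_1+\dots+x_m>l\}$ gives
$$|H_m(l+1)-H_m(l)|\le6w.\tag{13}$$

For an increasing $g:\{0,1\}^V\to[0,1]$, the mean of $g$ on the level $|x|=l$ increases with $l$. Summation by parts gives $|p(g)-s(g)|\le D$. Apply this to $t(1,\cdot)$ and $t(0,\cdot)$ to obtain $|R_1(t)-\varphi_1(t)|\le6w+2D$. It remains to bound $D$.

For $m\le m'\le n$, choose $m-1$ of the positions $1,\dots,m'-1$ uniformly. Let $\tau_l$ be the $l$th smallest, with $\tau_0=0$ and $\tau_m=m'$. If ones occupy the first $K_{m'}$ positions, the number of chosen ones is distributed as $K_m$. It is less than $l$ exactly when $K_{m'}<\tau_l$. The moments of these order statistics are
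$$E\tau_l=\frac{lm'}m,\qquad\operatorname{var}\tau_l=\frac{l(m-l)m'(m'-m)}{m^2(m+1)}\le\frac{m'^2}{4m}.$$
It follows that
$$H_m(l)=EH_{m'}(\tau_l).\tag{14}$$

First take $m=\lceil m'/2\rceil$. For each $0\le l'\le m'$ there is an $l$ with $|E\tau_l-l'|\le1$, and then $E|\tau_l-l'|\le2\sqrt{m'}$. By (13) and (14), $\|H_{m'}\|_\infty\le\|H_m\|_\infty+12w\sqrt{m'}$. Since $H_1=0$, iteration gives
$$\|H_m\|_\infty\lesssim w\sqrt m\qquad(m\le n).\tag{15}$$
In particular $D\lesssim w\sqrt n$, which settles the case $w\le1/n$.

For $w>1/n$ we use a smoothing argument in the manner of Esseen. Put $m=\lceil1/w\rceil\le n$. Exchanging zeros and ones replaces $H_m(l)$ by $-H_m(m-l)$, so we may assume $H_n(l^*)=D$ for some $l^*$. Let $l=\lceil l^*m/n+\sqrt m\rceil$.

If $l>m$, then $D\le1-l^*/n<m^{-1/2}$. Otherwise use (14) with $m'=n$. We have $n/\sqrt m\le E\tau_l-l^*\le2n/\sqrt m$, so Chebyshev's inequality gives $\mathrm{pr}(\tau_l<l^*)\le1/4$. On the complementary event, $H_n(\tau_l)\ge D-(\tau_l-l^*)/n$. Hence $H_m(l)\ge D/2-3/\sqrt m$.

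In both cases, (15) gives $D\lesssim w\sqrt m+m^{-1/2}\lesssim\sqrt w$. ∎

### S4 Proof of Theorem 3

Give the factors independent uniform arrival times $U_j\in[0,1]$. For $t\in\mathcal T$, let $\tau$ be the time at which $t$ switches on, and let $J$ be the factor arriving then. Thus $\varphi_j(t)=\mathrm{pr}(J=j)$. As a function of $U$, the time $\tau$ is Lipschitz, with $\partial_j\tau=1\{J=j\}$ almost everywhere.

Put $\ell=w^{-1/2}\ge1$ and
$$v(r)=r(1-r),\qquad h(r)=\ell^{-2}\sin\ell r,\qquad h_1=vh',$$
$$\gamma=vh_1'=-v^2\sin\ell r+\ell^{-1}vv'\cos\ell r.$$
Then $|h|\le w$, $|h_1|\le\sqrt w/4$ and $|\gamma|\le1/2$. Weighting Owen's (1972) integral for the Shapley value, define
$$\psi_j(t)=E[\gamma(\tau)1\{J=j\}]=\int_0^1\gamma(r)\,E_r(\Delta_jt)\,dr,$$
where $E_r$ refers to independent Bernoulli($r$) coordinates. The last expression is linear in $t$, and $|\psi_j|\le\varphi_j$ on $\mathcal T$.

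**The key inequality.** For every type,
$$\Big|\sum_j\psi_j\Big|\le S:=\sum_j\min(\varphi_j,w).\tag{16}$$
To prove it, let $B=\{j:\varphi_j>w\}$ and $\beta=\mathrm{pr}(J\notin B)$, so that $S=\beta+w|B|$. Put
$$\mathcal D=\sum_{j\in B}v(U_j)\partial_j,\qquad Z=\sum_{j\in B}v'(U_j).$$
Since $v(0)=v(1)=0$, integration by parts, as in Stein's method, gives $E(\mathcal DG)=-E(ZG)$ for Lipschitz $G$. Apply this to $G=h_1(\tau)$ and then to $G=Zh(\tau)$:
$$E[\gamma(\tau)1\{J\in B\}]=-E[Zh_1(\tau)]=-E[Zh_1(\tau)1\{J\notin B\}]+E[h(\tau)(Z^2+\mathcal DZ)].$$
We have $EZ^2=E|\mathcal DZ|=|B|/3$. Cauchy–Schwarz now gives
$$\Big|\sum_j\psi_j\Big|=|E\gamma(\tau)|\le\tfrac12\beta+\tfrac14\sqrt{\beta w|B|}+\tfrac23w|B|\le S.$$

**The rule.** Define, for each type,
$$R_j=\varphi_j+\frac12\psi_j-\frac{\sum_k\psi_k}{2S}\min(\varphi_j,w).$$
These shares sum to one, vanish on inactive factors and are symmetric. By (16), they are nonnegative and lie within $w/2$ of the linear function $\varphi_j+\psi_j/2$. Hence $W(R)\le w$.

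**The risk table.** Let $\bar x$ be the mean of $x_2,\dots,x_n$, and put
$$u(x)=\bar x+x_1\Big(1-\frac{\sin\ell\bar x}{2\ell}\Big),\qquad\xi=u/u(\mathbf 1).$$
Both $\Delta_1u$ and $(n-1)\Delta_ju$, for $j\ne1$, lie in $[1/2,3/2]$. Thus $\kappa(\xi)\le3$ and $u(\mathbf 1)\le5/2$.

Two integrations by parts give $\int\gamma=\int(vv')'h=O(w)$. Further, $|E_r\sin\ell\bar x-\sin\ell r|\le\ell/\sqrt n$, and
$$-\int_0^1\gamma(r)\sin\ell r\,dr=\frac12\int_0^1v^2+O(1/\ell)=\frac1{60}+O(1/\ell).$$
Therefore $\psi_1(u)=\sqrt w/120+O(w+n^{-1/2})$. Every point of $I_1(\xi)$ is at least
$$\Phi_1(\xi)+\frac{\psi_1(u)}{2u(\mathbf 1)}-\frac w2.$$
This proves (i) with a sufficiently large constant $C_0$.

For (ii), the rule in (i) has $\operatorname{dist}(R,\varphi)\ge\sqrt w/C_0$. Replacing a rule $R$ by $(1-\lambda)\varphi+\lambda R$ multiplies both its width and its distance from $\varphi$ by $\lambda$. Suppose that $n\ge C_0^2$. For $w<C_0/n$, use the rule for $C_0/n$ with $\lambda=nw/C_0$. For $w>1/C_0$, use the rule for $1/C_0$. If $3\le n<C_0^2$, use equal division among active factors with $\lambda=w$. The type $x_1\wedge(x_2\vee x_3)$ then gives distance at least $w/3$. ∎

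### S5 Proof of Theorem 4

Direct the edges of the cube from $\mathbf 0$ towards $\mathbf 1$. A random order defines a unit flow whose values on the edges in direction $j$ form the *predecessor law* of $j$, that is, the law of the set preceding $j$. Conversely, every unit flow decomposes into paths and so comes from a random order. This correspondence is also used by Fiorini (2004).

**Part (i).** Lemma 1 gives a probability measure $p_j$ for each factor. Treat $p_j$ as a demand on the edges in direction $j$. We use the minimum-flow theorem (Ford and Fulkerson, 1962, Chapter II). In an acyclic network where every edge lies on a source–sink path, the least value of a flow meeting given demands equals the largest total demand across a cut with no backward edge.

Here these cuts correspond to the types $t\in\mathcal T$, and their demands are $\sum_jp_j(\Delta_jt)\le1+6nW(R)$. Normalizing a minimum flow gives a random order with predecessor laws $\tilde p_j\ge p_j/\{1+6nW(R)\}$. Each $\tilde p_j$ is thus within total variation distance $6nW(R)$ of $p_j$. With (2), this proves (i).

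**Part (ii).** Fix an integer $r\ge2$ with $(r+1)\delta>1$, and put $\zeta=\delta/7$. We construct predecessor laws that small sets of factors can almost always realize in a common random order, but all the factors together cannot.

*Step 1: a small inconsistency.* Take $r+1$ factors with the predecessor laws of the uniform order. Add $\gamma(-1)^{r-|x|}$ to the law of factor 1, where $\gamma>0$ is smaller than every edge value of the uniform flow.

Any $r$ of these laws come from one random order. This is clear if factor 1 is omitted. If $j\ne1$ is omitted, move flow $\pm\gamma$ between the two paths around each square in directions $1$ and $j$. This produces the required law for factor 1 and alters no other law except that of $j$. On the other hand, the probabilities of being preceded by all other factors sum to $1+\gamma$.

*Step 2: amplification.* Take the $b=(r+1)^h$ leaves of a complete $(r+1)$-ary tree of depth $h$. Define a law $P_i$ for leaf $i$ as follows. Independently at each ancestor, draw a set of sibling subtrees from the Step 1 law of the child leading to $i$, and take all leaves of the drawn subtrees. Any $r$ of the laws $P_i$ come from one random order. Indeed, at most $r$ children of each node are involved, and we may order the children of different nodes independently using Step 1.

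Let $G_i$ be the increasing event that a set contains all the sibling subtrees at $h(1+\gamma/2)/(r+1)$ or more ancestors of $i$. For a uniformly random leaf and a draw from $P_i$, the number of such ancestors is binomial with parameters $h$ and $(1+\gamma)/(r+1)$.

Now fix any order of the leaves and consider the set preceding $i$. An ancestor can count only if $i$ lies below the same child as that ancestor's last leaf. For a random leaf, the count is therefore dominated by a binomial variable with parameters $h$ and $1/(r+1)$. By the law of large numbers, we can fix $h$ so that:

- the average of $P_i(G_i)$ over the leaves is at least $1-\zeta$;
- in every order, at most $\zeta^3b$ leaves $i$ have their predecessor set in $G_i$.

*Step 3: a rule with narrow bounds.* Let $n$ be a large multiple of $b$, and put $\varepsilon=n^{-1+\delta}/2$. Draw $n^4$ independent uniform arrangements of the factors in a row. Cut each into consecutive blocks of size $b$, and identify each block with the leaves. In a given arrangement, let the predecessor law of $i$ consist of all earlier blocks together with a draw from $P_i$ in its own block. Let $\Lambda_i(t)$ be the expectation of $\Delta_it$ under this law, averaged over the arrangements.

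For $A\subseteq N$, let $\beta(A)$ be the fraction of arrangements in which some block has more than $r$ members of $A$. In every other arrangement, the laws for $i\in A$ come from one random order. In any arrangement, only the block at which $t$ switches on can contribute. Hence
$$\sum_{i\in A}\Lambda_i(t)\le1+b\beta(A),\tag{17}$$
and the sum is at least $1-\beta(A)$ when $A$ is the set of active factors.

With probability tending to one, $b\beta(A)\le\varepsilon|A|$ for all $A$. Only $0<|A|<b/\varepsilon$ needs proof. In that range, for large $n$,
$$E\beta(A)\le|A|^{r+1}(b/n)^r\le|A|(2b^2n^{-\delta})^r\le\varepsilon|A|/(2b).$$
By Hoeffding's inequality, $\beta(A)$ exceeds its mean by $\varepsilon/(2b)$ with probability at most $\exp\{-n^2/(8b^2)\}$. A union bound over $A$ proves the claim.

Apply (17) to $A=\{i:\Lambda_i(t)>\varepsilon\}$, and the accompanying lower bound to the active set. This gives
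$$\sum_i\{\Lambda_i(t)-\varepsilon\}^+\le1\le\sum_{i\text{ active}}\{\Lambda_i(t)+\varepsilon\}.$$
Inactive factors have $\Lambda_i(t)=0$. So there is a rule with $|R_i(t)-\Lambda_i(t)|\le\varepsilon$ for all $i$ and $t$. Since $\Lambda_i$ is linear, $W(R)\le n^{-1+\delta}$.

*Step 4: separation from point-identified rules.* Call the first $\lceil\zeta n\rceil$ factors of an arrangement its *head*, and put $k=\lceil\zeta^{-2}\rceil$. The probability that some set of at most $(1-\zeta)n$ factors contains the heads of $k$ arrangements is at most
$$2^nn^{4k}(1-\zeta)^{k\zeta n}\le2^nn^{4k}e^{-n}\longrightarrow0.$$
Fix arrangements for which there is no such set and the claim in Step 3 holds.

Define $t_i\in\mathcal T$ as follows. It equals one at $\mathbf 1$, and at every $x$ with $x_i=1$ for which some arrangement satisfies three conditions:

- the block of $i$ lies entirely after the head;
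- $x$ contains the head;
- the restriction of $x$ to the block of $i$ belongs to $G_i$.

Elsewhere $t_i=0$. By Step 2, for large $n$,
$$\frac1n\sum_i\Lambda_i(t_i)\ge(1-\zeta-2b/n)(1-\zeta)\ge1-3\zeta.$$

Now fix any order of all the factors. Its first $\lfloor(1-\zeta)n\rfloor$ entries contain at most $k-1$ heads. By Step 2, each of the corresponding arrangements lets at most $\zeta^3n$ factors $i$ switch on their own type $t_i$. Counting all remaining entries as well, at most
$$(k-1)\zeta^3n+\zeta n+1\le3\zeta n$$
factors do so. Thus every random-order rule $R'$ satisfies $n^{-1}\sum_iR'_i(t_i)\le3\zeta$, and
$$\operatorname{dist}(R,R')\ge1-6\zeta-\varepsilon\ge1-\delta$$
for large $n$. By part (i), every point-identified rule is a random-order rule. ∎
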